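# Lower Bounds for Strategyproof Facility Location on a Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rogowski and Dziubiński showed that, for an odd number $n$ of agents on a cycle, the even mixture of Random Dictator (RD) and Proportional Circle Distance (PCD) approximates the minimal sum of costs within $7/4$. We ask how far this guarantee can be improved. We prove that every mechanism that is strategyproof in expectation (SP) has approximation ratio greater than $13/12$ when $n$ is divisible by four, and also for all sufficiently large $n$ of either parity. For peaks-only mechanisms we obtain $11/10$ when $n$ is divisible by four, and $11/10-O(1/n)$ in general. The main proof integrates incentive constraints over a two-dimensional family of profiles and can be checked by hand. For odd $n$, we also find the exact ratio of the even mixture. Finally, we show that neither profile-dependent mixing of RD and PCD, nor the cycle-cutting estimate for any anonymous and neutral SP mechanism, can go below $3/2-O(1/n)$.

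**Keywords:** Facility Location · Strategyproof Mechanisms · Lower Bounds · Cycle Graph

## 1 Introduction

A planner has to place one facility for $n$ agents, each of whom wants it close to her ideal point. The planner would like to minimize the sum of the agents' distances to the facility, but learns the ideal points only from their reports. The rule that turns reports into a location, or into a lottery over locations, should therefore be strategyproof: no agent should lower her expected distance by lying.

On a line the median is both strategyproof and optimal [10], and the same holds on trees [16]. On a cycle, which models a ring road or the time of a daily meeting, the two goals conflict. The conflict is measured by the approximation ratio of Procaccia and Tennenholtz [13].

The Random Dictator (RD) mechanism has ratio $2-2/n$ [1]. For odd $n$, Rogowski and Dziubiński [14] obtained the bound $7/4$ by mixing RD with Meir's Proportional Circle Distance (PCD) mechanism [9] and analyzing the mixture on a cycle cut open into a segment. This paper examines how much room for improvement is left, for arbitrary mechanisms and for these two techniques.

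### 1.1 Related Work

We discuss only the single-facility problem on a cycle with the sum objective.

The first lower bounds for randomized mechanisms are due to Meir [9]. By solving linear programs for three agents, he obtained $1.0456$ in general and $1.0523$ for peaks-only mechanisms. Rogowski and Dziubiński [15] certified by computer that the optimal three-agent ratio lies in $[1.0591,\,1.10747]$. They also report a floating-point upper bound of $1.072288$.

Among upper bounds, the ratio of PCD for five agents is $7-4\sqrt2$ [5]. The experiments in [14] led to the hypothesis that the mixture of RD and PCD stays below $3/2$. Chan, Lin and Wang [3] established the factor $3/2$ on the cycle for every $n\ge3$, and developed weighted lower-bound certificates for the continuous cycle. We know [3] only from its description in the introduction of [15], which does not give the certified value. We therefore make no numerical comparison with that value and cannot exclude an overlap with [3].

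Our main proof is a dual certificate, like those in [3, 15], but it uses a continuum of profiles. Integrating local incentive constraints by parts goes back to Myerson [12], and viewing their multipliers as a flow follows Cai, Devanur and Weinberg [2]. The exact analysis of the mixture uses the weight-shifting argument of Motzkin and Straus [11]. For surveys of facility location mechanisms, see [4, 8].

### 1.2 Our contribution

Our main result is a lower bound of $1.0838>13/12$ for all SP mechanisms. It holds as stated when $4\mid n$, and up to an $O(1/n)$ term for other $n$. In particular, no guarantee valid for all odd $n$ can be as low as $13/12$. The bound exceeds the three-agent lower bounds of [9, 15], and also the numerical three-agent *upper* bound of [15]. It assumes no anonymity, neutrality or continuity. For peaks-only mechanisms, such as RD, PCD and their mixtures, the constant rises to $11/10$.

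We then turn to the techniques of [14], for odd $n$. The even mixture has ratio exactly $3/2-\theta_n/n$, where $\theta_n$ solves an explicit equation and tends to $\sqrt{10}-5/2$. Choosing the mixing weight after seeing the profile cannot bring the ratio below $3/2-1/n$. The cut estimate is at least $3/2-6/n$ for every anonymous and neutral SP mechanism.

## 2 Preliminaries

Let $G=\mathbb R/2h\mathbb Z$ be a cycle of length $2h$ with the shortest-path distance $d$. Rescaling affects neither incentives nor ratios, so we choose $h$ separately in each argument. The *antipode* of $v$ is $v+h$.

A *profile* $b\in G^n$ lists the agents' ideal points. The *cost* of a lottery $l$ at a point $v$ is $c_v(l)=\mathbb E_{X\sim l}\,d(v,X)$. It is $1$-Lipschitz in $v$, and

$$c_v(l)+c_{v+h}(l)=h. \tag{1}$$

The *social cost* is $\mathrm{sc}_b(l)=\sum_i c_{b_i}(l)$, and $\mathrm{opt}_b=\min_{v\in G}\mathrm{sc}_b(v)$. A *mechanism* $M$ maps profiles to lotteries.

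### 2.1 Common Mechanism Properties

A mechanism is *strategyproof* (SP) if $c_{b_i}(M(b))\le c_{b_i}(M(b'))$ whenever $b'$ differs from $b$ only in coordinate $i$. It is:

- *anonymous* if it ignores the names of the agents;
- *neutral* if it commutes with the isometries of $G$;
- *peaks-only* if it always selects a reported point.

Its *approximation ratio* $\mathrm{apx}_M$ is the least $\alpha$ such that $\mathrm{sc}_b(M(b))\le\alpha\,\mathrm{opt}_b$ for all $b$.

The following standard fact is known as partial group strategyproofness [6, 7]. It follows by changing the reports one at a time.

**Observation 1.** *Under an SP mechanism, agents who share an ideal point $v$ cannot lower $c_v$ by misreporting jointly.*

### 2.2 Known SP mechanisms

RD selects each agent's report with probability $1/n$. For $n=2k+1$, PCD numbers the agents cyclically along $G$. It selects the report of agent $i$ with probability proportional to the length of the arc between agents $i+k$ and $i+k+1$, with indices taken modulo $n$. The mechanism RD+PCD runs each of the two with probability $1/2$. All three are SP, anonymous, neutral and peaks-only [9, 14].

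## 3 Analysis

This section proves the main result.

**Theorem 1.** *Let $n=4m+j$ with $m\ge1$ and $0\le j\le3$. Every SP mechanism $M$ for $n$ agents on a cycle satisfies*

$$\mathrm{apx}_M\ \ge\ 1.0838\cdot\frac{m}{m+j}.$$

*If $M$ is peaks-only, the constant $1.0838$ can be replaced by $11/10$.*

Section 3.1 reduces the problem to four agents. Section 3.2 treats peaks-only mechanisms with two profiles and shows why the general case needs more. Section 3.3 introduces a triangle of profiles and two families of incentive constraints on it. We weight these constraints in Section 3.4, add them up in Section 3.5, and conclude in Section 3.6.

### 3.1 Reduction to four agents

For $\beta\ge0$, say that a four-agent mechanism $M$ has *excess at most $\beta$* if

$$\mathrm{sc}_b(M(b))\le(1+\beta)\,\mathrm{sc}_b(v)\qquad\text{for all } b,v \text{ with }\mathrm{sc}_b(v)\ge h.$$

**Lemma 1.** *Let $M_0$ be an SP mechanism for $4m+j$ agents with finite ratio $\alpha$, and let $0<D<h$. There is a four-agent SP mechanism $M$ with excess at most $\alpha(1+j/m)-1$ such that*

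$$c_0\big(M(0,0,D,D)\big)\ge D/2. \tag{2}$$

*If $M_0$ is peaks-only, then $M$ selects only reported points, $0$, or $D$.*

*Proof.* Let $M$ repeat each report $m$ times, add $j$ reports at $0$, and run $M_0$. By Observation 1, $M$ is SP. For every $v$,

$$m\,\mathrm{sc}_b(M(b))\le\alpha\big(m\,\mathrm{sc}_b(v)+jh\big),$$

which gives the bound on the excess.

Every lottery satisfies $c_0+c_D\ge D$. If (2) fails, conjugate $M$ by the reflection $v\mapsto D-v$ and exchange agents $1,2$ with agents $3,4$. The resulting mechanism satisfies (2) and keeps the other properties. ∎

### 3.2 Peaks-only mechanisms

**Lemma 2.** *Let $h=7$ and $D=4$. Suppose that a four-agent SP mechanism $M$ satisfies (2), selects only reported points, $0$, or $D$, and has excess at most $\beta$. Then $\beta\ge1/10$.*

*Proof.* By (2), at $(0,0,4,4)$ the mechanism selects $4$ with probability at least $1/2$, and $0$ otherwise. Consider $b=(0,0,4,8)$. Agent 4 can report $4$, so $c_8(M(b))\le(4+6)/2=5$.

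The points $0,4,8$ have social costs $10,12,16$. Thus $\mathrm{sc}_b(v)=16-d(8,v)$ on the support of $M(b)$. It follows that $\mathrm{sc}_b(M(b))\ge11$, whereas $\mathrm{sc}_b(0)=10$. ∎

A general mechanism escapes this argument by placing the facility between the two pairs, which makes the deviation of agent 4 less attractive. The incentives of agents 1 and 2 limit how far it can do so. We therefore track both kinds of constraints together.

### 3.3 A triangle of profiles

From here through Section 3.5, let $h=23/10$ and $D=13/10$. Fix a four-agent SP mechanism $M$ that satisfies (2) and has excess at most $\beta$. Consider the profiles

$$b(\zeta,\tau)=(-\zeta,\,-\zeta,\,D,\,h+\tau),\qquad (\zeta,\tau)\in T=\{\zeta,\tau\ge0,\ 0<2\zeta+3\tau\le1\}.$$

We write

$$t=\zeta+\tau,\qquad \delta=D+\zeta,\qquad r=h-\delta=1-\zeta,\qquad o=\mathrm{sc}_{b(\zeta,\tau)}(-\zeta)=\tfrac{18}{5}-\tau .$$

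For a facility at clockwise distance $v\in[0,2h)$ from $-\zeta$, define

$$g_H(v)=d(v,0),\qquad g_W(v)=d(v,t)-t,\qquad \ell(v)=2g_H(v)+d(v,\delta)-\delta-g_W(v).$$

Relative to placing the facility at $-\zeta$, these are the loss of agent 1, the gain of agent 4, and the increase in social cost. All three functions are linear between consecutive columns of this table.

| $v$ | $0$ | $t$ | $\delta$ | $h$ | $h+t$ | $h+\delta$ | $2h$ |
|---|---|---|---|---|---|---|---|
| $g_H$ | $0$ | $t$ | $\delta$ | $h$ | $h-t$ | $r$ | $0$ |
| $g_W$ | $0$ | $-t$ | $\delta-2t$ | $h-2t$ | $h-t$ | $r$ | $0$ |
| $\ell$ | $0$ | $2t$ | $2t$ | $2t+2r$ | $2r$ | $2r$ | $0$ |

We also need

$$g_P(v)=\mathbf 1[t<v\le h+\delta],\qquad g_Q(v)=\min(v/t,1)\cdot\mathbf 1[v\le h].$$

Let $H,W,P,Q$ be the expectations of $g_H,g_W,g_P,g_Q$ under $M(b(\zeta,\tau))$. They are bounded functions on $T$. In the original coordinates, $H=c_{-\zeta}$ and $W=c_\tau-t$. Since $o\ge h$, the bound on the excess gives

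$$\mathbb E\,\ell\le\beta o. \tag{3}$$

The first lemma shows that $H$ and $W$ are large near the origin.

**Lemma 3.** *On $T$, both $H$ and $W$ are at least $D/2-4t$.*

*Proof.* By (2), $c_\tau\ge D/2-\tau$ at the profile $(0,0,D,D)$. By (1), an agent at $h+\tau$ wants to maximize $c_\tau$, and she can report $D$. So at $(0,0,D,h+\tau)$ we still have $c_\tau\ge D/2-\tau$, and hence $c_0\ge D/2-2\tau$.

By Observation 1, the last inequality persists when agents 1 and 2 change their reports from $0$ to $-\zeta$. Therefore $H\ge D/2-2\tau-\zeta$ and $W\ge D/2-3\tau-t$. ∎

The second lemma limits how fast they can decrease.

**Lemma 4.** *For $\Delta>0$, whenever the arguments lie in $T$,*

$$W(\zeta,\tau+\Delta)\ \ge\ W(\zeta,\tau)-2\Delta P(\zeta,\tau),$$

$$H(\zeta-\Delta,\tau)\ \le\ H(\zeta,\tau)+\Delta\big(1-2Q(\zeta,\tau)\big).$$

*Proof.* All expectations below are taken under $M(b(\zeta,\tau))$.

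An agent at $h+\tau+\Delta$ can report $h+\tau$. By (1), this gives

$$W(\zeta,\tau+\Delta)\ge\mathbb E\,d(v,t+\Delta)-t-\Delta.$$

The difference $d(v,t+\Delta)-d(v,t)$ is always at least $-\Delta$. It equals $\Delta$ outside $(t,h+\delta]$, because $\Delta\le1/3\le\delta-t$. This proves the first inequality.

Two agents at $-\zeta+\Delta$ can jointly report $-\zeta$, so $H(\zeta-\Delta,\tau)\le\mathbb E\,d(v,\Delta)$. The difference $d(v,\Delta)-d(v,0)$ is always at most $\Delta$. On $[0,h]$ it equals $\Delta-2\min(v,\Delta)$, which is at most $\Delta-2\Delta g_Q(v)$ because $\Delta\le\zeta\le t$. ∎

### 3.4 Weights of the constraints

We give the two constraints of Lemma 4 and the constraint (3), respectively, the nonnegative weights

$$\varphi=\frac{\tau(1+\tau)}{t^2},\qquad \psi=\frac{\zeta(1-\zeta)}{t^2},\qquad \lambda=\frac{t+\tau^2}{t^2}.$$

Let $S=\zeta(1+\tau)/t$. Then $\varphi=\partial_\zeta S$ and $\psi=-\partial_\tau S$. Moreover, $S=0$ when $\zeta=0$, and $S=1$ when $\tau=0$. So $(\psi,\varphi)$ is a unit flow from the origin to the side $2\zeta+3\tau=1$.

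The weights satisfy two pointwise inequalities, which we verify in Appendix A.1.

**Lemma 5.** *At every point of $T$ and for every $v$,*

$$(\partial_\tau\varphi)\,g_W+(\partial_\zeta\psi)\,g_H-2\varphi\,g_P+2\psi\,g_Q\ \ge\ -\lambda\,\ell .$$

**Lemma 6.** *On the side $2\zeta+3\tau=1$ and for every $v$,*

$$3\varphi\,g_W+2\psi\,g_H\ \le\ (3\varphi+2\psi)\,\frac{h-t}{2r}\,\ell .$$

### 3.5 Summing the constraints

Parametrize the side $2\zeta+3\tau=1$ by $t\in[1/3,1/2]$, and let

$$I_1=\iint_T\psi,\qquad I_2=\iint_T\lambda o,\qquad I_3=\int_{1/3}^{1/2}(3\varphi+2\psi)\,\frac{h-t}{2r}\,o\;dt,$$

where the last integral runs along that side.

**Lemma 7.** $\ \beta\,(I_2+I_3)\ge D/2-I_1$.

*Proof.* We sum over a finite grid, so that no regularity of $M$ is needed. Fix a rational $\varepsilon\in(0,1)$ and a large integer $N$ such that $\varepsilon N$ is an integer. Let $T_\varepsilon$ be the part of $T$ where $2\zeta+3\tau\ge\varepsilon$. The weights are smooth on $T_\varepsilon$. Constants in $O(\cdot)$ may depend on $\varepsilon$.

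Put $\Delta_1=1/(2N)$, $\Delta_2=1/(3N)$, $e_1=(\Delta_1,0)$ and $e_2=(0,\Delta_2)$. For $\varepsilon N\le s\le N$, let

$$V_s=\{ie_1+(s-i)e_2:\ 0\le i\le s\},\qquad E_s=\sum_{x\in V_s}\big(\Delta_1\varphi W+\Delta_2\psi H\big)(x).$$

Since $\varphi=0$ when $\tau=0$, and $\psi=0$ when $\zeta=0$,

$$E_{s+1}-E_s=\Delta_1\sum_{x\in V_s}\big[(\varphi W)(x+e_2)-(\varphi W)(x)\big]+\Delta_2\sum_{x\in V_s+e_1}\big[(\psi H)(x)-(\psi H)(x-e_1)\big].$$

By Lemma 4 and Taylor's formula for the weights, the two brackets are at least

$$\Delta_2\big((\partial_\tau\varphi)W-2\varphi P\big)(x)-O(N^{-2})\quad\text{and}\quad\Delta_1\big((\partial_\zeta\psi)H+2\psi Q-\psi\big)(x)-O(N^{-2}).$$

Sum these bounds over $\varepsilon N\le s<N$. All but $O(N)$ grid points of $T_\varepsilon$ occur in both sums, and each exceptional point contributes $O(N^{-2})$. Taking expectations in Lemma 5 and using (3), we obtain

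$$E_N-E_{\varepsilon N}\ \ge\ -\Delta_1\Delta_2\sum_{x}(\psi+\beta\lambda o)(x)-O(1/N),$$

where $x$ ranges over the grid points of $T_\varepsilon$. The right side is a Riemann sum up to the error term, and its limit as $N\to\infty$ is at least $-I_1-\beta I_2$.

On $V_{\varepsilon N}$ we have $t\le\varepsilon/2$. The total weight $\sum(\Delta_1\varphi+\Delta_2\psi)$ there tends to the increment of $S$ along the segment $2\zeta+3\tau=\varepsilon$, which is $1$. So Lemma 3 gives $\liminf E_{\varepsilon N}\ge D/2-2\varepsilon$.

Finally, $E_N=\frac1{6N}\sum_{V_N}(3\varphi W+2\psi H)$, and consecutive points of $V_N$ differ in $t$ by $1/(6N)$. Lemma 6 and (3) give $\limsup E_N\le\beta I_3$.

Together, these bounds yield $\beta I_3\ge D/2-2\varepsilon-I_1-\beta I_2$. Letting $\varepsilon\to0$ completes the proof. ∎

The three integrals are elementary and are evaluated in Appendix A.2.

**Lemma 8.** $\ D/2-I_1>0.4672$, $\ I_2<1.5004$, *and* $\ I_3<4.0730$.

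### 3.6 Proof of the main theorem

*Proof (of Theorem 1).* We may assume that the ratio $\alpha$ is finite. Put $\beta=\alpha(1+j/m)-1$. Rescale the cycle to $h=23/10$ and apply Lemma 1 with $D=13/10$. By Lemmas 7 and 8,

$$\beta>\frac{0.4672}{5.5734}>0.0838 .$$

For a peaks-only mechanism, rescale to $h=7$ instead and apply Lemmas 1 and 2 with $D=4$, which gives $\beta\ge1/10$. In both cases the claim follows from $\alpha=(1+\beta)\,m/(m+j)$. ∎

## 4 Limits of Mixing and Cutting

In this section $n=2k+1\ge3$ and $K=k+1$. The cycle is $[-1/2,1/2)$, and the agents are numbered $-k,\dots,k$.

Call a profile *ordered* if $b_{-k}\le\dots\le b_k$ and $b_0=0$. Call it *normalized* if, in addition, $0$ is an optimal location. For anonymous and neutral mechanisms, every profile has the same ratio as some normalized profile [14, Lemma 1]. The cut technique of [14] bounds the ratio at a normalized profile with $\mathrm{opt}_b>0$ by

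$$\mathrm{cut}_M(b)=\frac{\mathbb E_{X\sim M(b)}\sum_i|X-b_i|}{\mathrm{sc}_b(0)}.$$

**Theorem 2.** *For odd $n\ge3$, the ratio of RD+PCD is exactly $3/2-\theta_n/n$, where $\theta_n$ is the unique solution in $(0,1)$ of*

$$\sqrt{1-\theta}+\sqrt{k(k-\theta)}=\sqrt{nk/2}.$$

*In particular, $\theta_3=5/8$ and $\theta_n\to\sqrt{10}-5/2$.*

**Theorem 3.** *Let $n\ge3$ be odd.*

1. *There is a profile at which RD and PCD both have ratio at least $3/2-1/n$. Hence so does every mixture of the two, even with profile-dependent weights.*
2. *For every anonymous and neutral SP mechanism $M$, some normalized profile $b$ has $\mathrm{cut}_M(b)\ge3/2-6/n$.*

We first express the costs of RD and PCD without cutting the cycle. For an ordered profile and $s\in(0,1/2)$, let

$$A(s)=|\{i:b_i>s\}|,\qquad B(s)=|\{i:b_i<s-\tfrac12\}|,\qquad U=A+B,$$

$$e(s,s')=\mathbf 1[A(s)+B(s')>k]+\mathbf 1[A(s')+B(s)>k].$$

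Note that $A,B\le k$. Integrals in $s$ and $s'$ run over $(0,1/2)$.

**Lemma 9.** *For every ordered profile, $\mathrm{sc}_b(0)=\int U$ and*

$$\mathrm{sc}_b(RD(b))=2\int U-\frac2n\int U^2,\qquad \mathrm{sc}_b(PCD(b))=\int U+\iint e(s,s')\big(n-U(s)-U(s')\big).$$

Lemma 9 and Theorem 2 are proved in Appendix A.3.

*Proof (of Theorem 3).* Let $i=\lceil K/2\rceil$ and $j=\lfloor K/2\rfloor$. For $0<a<1/2$, let $b^a$ be the ordered profile with $j$ agents at $-a$, $k$ agents at $0$, and $i$ agents at $a$.

For the first part take $a=1/4$. Then $U=i$ on $(0,1/4)$ and $U=j$ on $(1/4,1/2)$, so $\mathrm{opt}\le \mathrm{sc}(0)=K/4$. By Lemma 9, the ratio of PCD is at least $1+\frac{k}{2K}=\frac32-\frac1{n+1}$. The ratio of RD is at least

$$2-\frac{2(i^2+j^2)}{nK}\ \ge\ 2-\frac{K+1/K}{n}\ \ge\ \frac32-\frac1n .$$

For the second part take $\eta=1/(2K)$ and $a=1/2-\eta=k\eta$. The social cost is concave between consecutive reports, so it is minimized at a report. We have $\mathrm{sc}(0)=Ka$ and $\mathrm{sc}(\pm a)\ge ka+2j\eta\ge Ka$. Thus $b^a$ is normalized.

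Let $l$ be the outcome with $k$ agents at $0$ and $K$ agents at $a$. Let $l'$ be the outcome with these two numbers exchanged. Anonymity, neutrality and SP give $c_a(l)=c_0(l')\le c_0(l)$. Since $c_0(l)+c_a(l)\ge a$, we get $c_0(l)\ge a/2$.

In $b^a$, the agents at $-a$ have antipode $\eta$ and can jointly report $a$. By (1) and Observation 1, $c_\eta(M(b^a))\ge c_\eta(l)\ge a/2-\eta$. Hence $c_0(M(b^a))\ge a/2-2\eta$.

Finally, $k|v|+i|v-a|+j|v+a|\ge Ka+(k-1)|v|$ for every $v$. Therefore

$$\mathrm{cut}_M(b^a)\ge1+\frac{(k-1)(a/2-2\eta)}{Ka}=1+\frac{(k-1)(k-4)}{2k(k+1)}\ge\frac32-\frac6n.\qquad∎$$

## 5 Conclusions

No SP mechanism on a cycle attains the ratio $13/12$ when $n$ is divisible by four or sufficiently large. Peaks-only mechanisms cannot asymptotically beat $11/10$. We do not claim that either constant is optimal.

For odd $n$, a uniform guarantee below $3/2$ requires both a mechanism that is not a mixture of RD and PCD and an analysis other than the cut opposite the optimum.

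Our two four-agent bounds also suggest a test of Meir's conjecture that peaks-only mechanisms are optimal [9, Conjecture 5]. Any four-agent SP mechanism with ratio below $11/10$ would refute it.

## A Appendix

### A.1 Weights of the constraints

*Proof (of Lemma 5).* Differentiation gives

$$\chi:=\partial_\zeta\psi=-\partial_\tau\varphi=\frac{\tau-\zeta-2\zeta\tau}{t^3},\qquad t\chi=\varphi-\psi-1 .$$

We also have

$$t\lambda\ge1,\qquad r\lambda\ge\psi,\qquad r\lambda\ge\varphi .$$

The first two inequalities are immediate. The third follows from $t^2(r\lambda-\varphi)=\zeta(1-t-\tau^2)$, since $t\le1/2$ and $\tau\le1/3$.

We must show that

$$R=\chi(g_H-g_W)-2\varphi g_P+2\psi g_Q+\lambda\ell\ge0.$$

The table in Section 3.3 gives the following cases.

- On $[0,t]$, $R=(2v/t)(\varphi-1+t\lambda)\ge0$.
- On $(t,h]$, $R=-2+\lambda\ell\ge-2+2t\lambda\ge0$.
- On $(h,h+t]$, $R$ is linear. Its limit at $h$ is $2(t\lambda-1)+2(r\lambda-\psi)\ge0$, and its value at $h+t$ is $2(r\lambda-\varphi)\ge0$.
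- On $[h+t,h+\delta]$, $R=2(r\lambda-\varphi)\ge0$.
- On $(h+\delta,2h)$, $R=\lambda\ell\ge0$. ∎

*Proof (of Lemma 6).* On this side of $T$,

$$\zeta=3t-1,\quad\tau=1-2t,\quad r=2-3t,\quad \varphi=\frac{2\tau(1-t)}{t^2},\quad \sigma:=3\varphi+2\psi=\frac{2(1-3t^2)}{t^2}.$$

It suffices to check the inequality at the columns of the table. It is an equality at $v=0$ and at $v=h+t$. At $v=h+\delta$ it reads $r\le h-t$, which is true.

The cases $v=t$ and $v=h$ follow from the case $v=\delta$. Moving from $\delta$ to $t$ lowers the left side and leaves the right side unchanged. Moving from $\delta$ to $h$ adds $\sigma r$ to the left side and $\sigma(h-t)$ to the right side.

At $v=\delta$ the claim is

$$\sigma\big(\delta r-t(h-t)\big)\le6\varphi tr.$$

Here $\delta r-t(h-t)=(\delta-t)(r-t)=(\tfrac3{10}+2t)\cdot2\tau$. So it is enough to prove

$$(1-3t^2)\big(\tfrac3{10}+2t\big)\le3t(1-t)(2-3t),$$

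which is equivalent to $150t^3-141t^2+40t-3\ge0$. With $u=t-2/5\ge-1/15$, this polynomial equals

$$\tfrac1{25}-\tfrac45u+(39+150u)u^2\ \ge\ \tfrac1{25}-\tfrac45u+4u^2=\big(\tfrac15-2u\big)^2\ge0.\qquad∎$$

### A.2 The integrals

*Proof (of Lemma 8).* Put $\Lambda=\ln(3/2)$. Substitute $(\zeta,\tau)=\rho\,(3u-1,\,1-2u)$ with $\rho\in(0,1]$ and $u\in[1/3,1/2]$. The Jacobian is $\rho$, and $t=\rho u$. Integrating over $\rho$ first,

$$I_1=\int_{1/3}^{1/2}\frac{3(3u-1)(1-u)}{2u^2}\,du=6\Lambda-\frac94,$$

$$I_2=\int_{1/3}^{1/2}\Big(\frac{31}{10u}+1+\frac{9(1-2u)^2}{5u^2}-\frac{(1-2u)^3}{3u^2}\Big)du=\frac{127}{54}-\frac{21}{10}\Lambda .$$

On the side $2\zeta+3\tau=1$ we have $o=13/5+2t$. The integrand of $I_3$ is therefore

$$\frac{(1-3t^2)(\frac{23}{10}-t)(\frac{13}5+2t)}{t^2(2-3t)}=\frac{299}{100\,t^2}+\frac{1097}{200\,t}-\frac{2891}{600\,(2-3t)}-2t+\frac23 .$$

Hence

$$I_3=\frac{1333}{450}+\frac{1097}{200}\Lambda-\frac{2891}{1800}\ln2 .$$

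The three claims follow from $0.405465<\Lambda<0.405466$ and $\ln2>0.693147$. ∎

### A.3 The exact ratio of RD+PCD

*Proof (of Lemma 9).* The half-cycle $J_s=(s,\tfrac12)\cup[-\tfrac12,s-\tfrac12)$ contains $U(s)$ reports and does not contain $0$. The distance between two points equals the measure of those $s$ for which $J_s$ contains exactly one of them. So a lottery that gives $J_s$ probability $\pi(s)$ has social cost

$$\int\big(U+\pi\,(n-2U)\big).$$

For the point $0$ we have $\pi=0$, and for RD we have $\pi=U/n$. This gives the first two formulas.

PCD selects an agent $i>0$ with probability $b_{i-k}-b_{i-k-1}$. By telescoping, its outcome exceeds $s$ with probability $|b_{-A(s)}|$. This is the measure of $\{s':A(s)+B(s')>k\}$. Symmetrically, the outcome is below $s-1/2$ with probability $b_{B(s)}$, which is the measure of $\{s':A(s')+B(s)>k\}$.

Thus $\pi(s)=\int e(s,s')\,ds'$, and the symmetry of $e$ gives the last formula. ∎

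*Proof (of Theorem 2).* The left side of the equation defining $\theta_n$ decreases from $k+1$ to $\sqrt{k(k-1)}$ on $[0,1]$. The right side lies strictly between these values, so $\theta=\theta_n$ is well defined. As $k\to\infty$, the equation becomes $\sqrt{1-\theta}=\frac14+\frac\theta2+O(1/k)$, which gives the stated limit.

Let $f(u)=u^2-\theta u$. This function is nonnegative and nondecreasing on the nonnegative integers. By Lemma 9, the upper bound amounts to showing, for every normalized profile, that

$$\int f(U)\ \ge\ \frac n2\iint e(s,s')\big(n-U(s)-U(s')\big). \tag{4}$$

*Step 1: reduction to pairwise adjacent types.* A *type* is a pair $a=(A_a,B_a)\in\{0,\dots,k\}^2$, and we write $U_a=A_a+B_a$. Two types $a,a'$ are *adjacent* if $U_a+U_{a'}<n$ and at least one of $A_a+B_{a'}$ and $A_{a'}+B_a$ exceeds $k$. If both exceed $k$, then $U_a+U_{a'}>n$. So adjacent types have $e=1$, and no type is adjacent to itself.

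Let $p$ be the distribution of $(A(s),B(s))$ for uniform $s\in(0,1/2)$. Nonadjacent pairs contribute nonpositive terms to the right side of (4). It therefore suffices to show that, for every distribution $p$ on types,

$$\Phi(p)=\sum_ap_af(U_a)-\frac n2\sum_{\{a,a'\}\text{ adjacent}}p_ap_{a'}(n-U_a-U_{a'})\ \ge\ 0 .$$

The function $\Phi$ is affine along any transfer of mass between two nonadjacent types. Hence, as in [11], a minimizer with the smallest support is supported on pairwise adjacent types. Fix such a minimizer.

*Step 2: reduction to two classes.* The sets $\{z\in\mathbb Z:A_a\le z\le k-B_a\}$, for $a$ in the support, are pairwise disjoint subsets of $\{0,\dots,k\}$. Their sizes $L_a=\max(K-U_a,0)$ therefore sum to at most $K$. Since $U_a\ge K-L_a$,

$$\Phi\ \ge\ \Psi:=\sum_ap_af(K-L_a)-\frac n2\sum_{\{a,a'\}}p_ap_{a'}(L_a+L_{a'}-1).$$

We now view $\Psi$ as a function of a list of classes $(p_a,L_a)$. Raising some $L_a$ until the sizes sum to $K$ does not increase $\Psi$, so assume $\sum_aL_a=K$.

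If there are at least three classes, set aside one with the largest mass. Merge two others, $a$ and $a'$, into the class $(p_a+p_{a'},\,L_a+L_{a'})$. The first sum in $\Psi$ does not increase. The second sum changes by

$$(1-p_a-p_{a'})(p_aL_{a'}+p_{a'}L_a)-p_ap_{a'}(L_a+L_{a'}-1),$$

which is nonnegative because $1-p_a-p_{a'}\ge\max(p_a,p_{a'})$. So merging does not increase $\Psi$, and we may assume that there are at most two classes.

*Step 3: at most two classes.* With one class, $\Psi=f(0)=0$. With two classes, let the masses be $p,q$ and let the values of $K-L_a$ be $i,j$, so that $i+j=K$. By the Cauchy–Schwarz inequality,

$$\Psi=pf(i)+qf(j)-\frac{nk}2pq\ \ge\ pq\Big[\big(\sqrt{f(i)}+\sqrt{f(j)}\big)^2-\frac{nk}2\Big].$$

If $i$ or $j$ is zero, the bracket is nonnegative because $f(K)\ge Kk\ge nk/2$. Otherwise, concavity of $\sqrt f$ on $[1,k]$ gives

$$\sqrt{f(i)}+\sqrt{f(j)}\ge\sqrt{f(1)}+\sqrt{f(k)}=\sqrt{nk/2}.$$

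This proves (4).

*Step 4: tightness.* Place $k$ agents at $0$, $k$ agents at $x$, and one agent at $x-1/2$, where

$$2x=\frac{\sqrt{f(1)}}{\sqrt{f(1)}+\sqrt{f(k)}}.$$

The only types are $(k,0)$ and $(0,1)$, with masses $2x$ and $1-2x$. These masses make the Cauchy–Schwarz step an equality, so (4) holds with equality. The social cost of RD+PCD at this profile is therefore $(3/2-\theta/n)\,\mathrm{sc}_b(0)$, which is at least $(3/2-\theta/n)\,\mathrm{opt}_b$. ∎
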